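# When Forgetting Is Permanent: Minimax Memory Bounds for Discounted POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision rate–distortion framework of Zou et al. measures a memory by the decision quality it loses, but its encoder reads the full history. An agent that overwrites its memory cannot do this. We determine how many states such an agent needs in the worst case.

Consider known, discounted POMDPs with $d+1$ hidden states, effective horizon $H\ge2$, and finite action and observation sets of any size. For fixed $d$ and sufficiently small normalized loss $\epsilon$, stochastic controllers need $\Theta_d((H/\epsilon)^{d/2})$ states. The lower bound holds even with a free clock and a free random seed. In bits, the cost is $(1+o(1))\frac d2\log_2(H/\epsilon)$ as $\epsilon\to0$, uniformly in $d$ and $H$.

For deterministic controllers with no clock, we determine the cost up to a factor $O_d(\log^4(H/\epsilon))$. It is $H/\sqrt\epsilon$ with two hidden states and $(H/\epsilon)^{d/2}$ with three or more. The deterministic construction extracts randomness from the observations when they are unpredictable and coarsens its memory when they are not. It needs no assumption of mixing, observability or noise.

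## 1 Introduction

A long-running agent repeatedly replaces its past with a summary. Each summary is computed from the previous summary and the latest observation, so a distinction dropped once cannot be recovered.

Zou et al. [1] proposed judging summaries by the decisions they support. They define a frontier between the number of memory states and the loss in reward, and describe it through a *decision covering number*. Their encoder has the entire history available whenever it selects a state. This leaves open what the frontier becomes when the budget also limits what is carried from one step to the next.

We study this question in partially observable Markov decision processes (POMDPs). There, the complete description of a history is a belief in a $d$-dimensional simplex, and a bounded memory is a finite-state controller. Standard approximation bounds cover the simplex at mesh $\epsilon/H$, which takes order $(H/\epsilon)^d$ points [5]. We show that, with three or more hidden states, the right number of memory states is about the square root of this.

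The results address three questions. All rates below are for fixed $d$, for $H\ge2$, and for sufficiently small $\epsilon$.

- **What does permanent forgetting cost? A factor $H$ in distortion.** A single $K$-state summary can select a plan with loss $O(K^{-2/d})$. For a stochastic memory that is rewritten at every step, the worst-case loss is $\Theta_d(\min\{1,HK^{-2/d}\})$ (Theorem 1 and Corollary 1).
- **Can a decision cover be turned into a deterministic memory? Yes, by using covers at all scales.** For every POMDP, we bound the size of a near-optimal deterministic controller by a weighted sum of its decision covering numbers (Theorem 2).
- **When does randomization save a polynomial factor in the worst case? Only with two hidden states.** There it saves about $\sqrt H$. With three or more, it saves at most a polylogarithmic factor (Theorem 3).

| Worst-case number of states | $2$ hidden states | $d+1\ge3$ hidden states |
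|---|---|---|
| One summary that selects a plan | $O(\epsilon^{-1/2})$ | $O_d(\epsilon^{-d/2})$ |
| Stochastic controller | $\Theta(\sqrt{H/\epsilon})$ | $\Theta_d((H/\epsilon)^{d/2})$ |
| Deterministic controller | $\tilde\Theta(H/\sqrt\epsilon)$ | $\tilde\Theta_d((H/\epsilon)^{d/2})$ |

## 2 Related Work

**Finite-memory control.** Value vectors and deterministic controllers, also called policy graphs, are classical objects [2, 3]. Grid and point-based methods approximate the value function on a finite set of beliefs [4, 5]. Finite windows are near-optimal under filter stability [6].

The closest recent work is by Kutay, Eryilmaz and Shroff [7], who give instance-dependent bounds on the loss of a $B$-bit controller. Their upper bound requires a stability condition. Their converse optimizes over summaries of the full history at each time, so it does not charge for repeated rewriting. We know of no earlier matching bounds in terms of $d$, $H$ and $\epsilon$.

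Our stochastic upper bound is a short combination of two known ideas. One is square-root approximation of convex bodies [8, 9]. The other is replacing a controller state by a mixture that dominates it [10, 11]. The main new work is in the lower bounds and the deterministic construction.

**Memory lower bounds for streams.** Braverman, Garg and Woodruff [12] showed that approximating the majority of $n$ coins takes $\Omega(\log n)$ bits. Braverman, Garg and Zamir [13] located the bias at which the coin problem starts to require polynomial width.

Our dimension-uniform bound follows the approach of [12], which adds up the information a state retains about individual past inputs. Wu, Wang and Deng [14] use a related harmonic information budget for streaming mean estimation. Our constant-factor bound instead adapts the contact-set proof of the parabolic Alexandrov–Bakelman–Pucci estimate [15, 16]. It draws on discrete maximum principles [17] and on sliding paraboloids [18].

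**Randomization in finite memory.** Hellman and Cover [19] showed that randomization can save an arbitrarily large number of states in hypothesis testing. In some estimation problems it saves only a constant factor; see the survey [20]. Our construction borrows the second-moment argument of the leftover hash lemma [21], the idea of deterministic extraction from small-space sources [22], and dyadic sampling [23]. Extraction requires entropy, which a POMDP need not supply. The multiscale part of the construction removes that requirement.

## 3 Problem Setup and Limits of Recurrent Memory

We first define the model and the decision covering number. We then show that the covering number bounds stochastic memory, and that this bound is tight in the worst case.

### 3.1 Memory-constrained sequential decision model

A POMDP has hidden states $\{0,\dots,d\}$ with $d\ge1$, and finite action and observation sets. At time $t\ge0$ the agent chooses $A_t$ and earns $r_{A_t}(\theta_t)\in[0,1]$. The next state and observation then satisfy

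$$\Pr(\theta_{t+1}=\theta',\,O_{t+1}=o\mid\theta_t=\theta,\,A_t=a)=T_{a,o}(\theta,\theta').$$

The model is known, and the agent sees only the observations. Its normalized return is $(1-\gamma)\,\mathbb E\sum_t\gamma^t r_{A_t}(\theta_t)$. Throughout, $H=1/(1-\gamma)\ge2$ and $0<\epsilon\le1$.

A *plan* maps finite observation words to actions. Its *value vector* $\alpha\in[0,1]^{d+1}$ lists its return from each hidden state. These vectors form a compact set $\Gamma$. With unlimited memory, the optimal return from a belief $b$ is

$$V(b)=\max_{\alpha\in\Gamma}\langle b,\alpha\rangle .$$

**Controllers.** A $K$-state controller labels each state $x$ with an action $a(x)$. After observing $o$, it moves to a state drawn from a distribution that depends only on $(x,o)$. It is *deterministic* if these distributions are point masses. It has no clock. If $\hat\alpha_x$ is its value vector when started at $x$, its *distortion* is

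$$\max_b\Big[V(b)-\max_x\langle b,\hat\alpha_x\rangle\Big].$$

Let $K_{\rm sto}(d,H,\epsilon)$ be the least $K$ such that every POMDP with these parameters has a controller with at most $K$ states and distortion at most $\epsilon$. Define $K_{\rm det}(d,H,\epsilon)$ in the same way for deterministic controllers.

**A stronger class for lower bounds.** A *$K$-state agent* has $M_t\in[K]$ and

$$(A_0,M_0)=F_0(\omega),\qquad (A_t,M_t)=F_t(M_{t-1},O_t,\omega),$$

where $\omega$ is an independent random seed. Time, the seed and the current observation are all free. Its *loss* at an initial belief $b$ is $V(b)$ minus its return. Every $K$-state controller with a chosen start state is such an agent.

### 3.2 Decision covers

A *$\delta$-cover* is a set $P\subseteq\Gamma$ with $\max_{\alpha\in P}\langle b,\alpha\rangle\ge V(b)-\delta$ for all $b$. Let $\mathcal N(\delta)$ be the least size of a $\delta$-cover. This is the decision covering number of [1], with beliefs as histories and plans as decisions.

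Each state of a deterministic controller defines a plan. Such a controller therefore needs at least $\mathcal N(\epsilon)$ states to reach distortion $\epsilon$.

**Proposition 1 (From covers to stochastic memory).** *For every POMDP:*

1. *$\mathcal N(\delta)\le(50/\delta)^{d/2}$ for $0<\delta\le1$.*
2. *Some stochastic controller with $\mathcal N(\epsilon/H)$ states has distortion at most $\epsilon$.*

The proof is in Appendix B.1. The controller stores which plan it is following and never stores a belief.

### 3.3 The minimax frontier

Proposition 1 pays the covering error at every step. One might hope that a better update rule pays it only a bounded number of times. The next theorem rules this out.

**Theorem 1 (Lower bound for recurrent memory).** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$ and $H\ge2$. In each case below, there are a POMDP with $d+1$ hidden states and an initial belief at which every $K$-state agent with loss at most $\epsilon$ satisfies the stated bound.*

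1. *If $\epsilon\le c/d^2$, then $K\ge\big(cH/(d^3\epsilon)\big)^{d/2}$.*
2. *If $0<\kappa\le1$ and $\epsilon\le c\kappa^2$, then $K\ge\big(c\kappa H^{1-\kappa}/\epsilon\big)^{d/2}$.*

The proof is in Appendices B.2 and B.3. In the hard instances, the number of actions does not depend on $H$. An encoder that rereads the history could therefore act optimally with a number of states independent of $H$. The entire dependence on the horizon comes from rewriting the memory.

**Corollary 1 (Memory–distortion frontier).** *For fixed $d$ and $\epsilon\le c/d^2$,*

$$K_{\rm sto}(d,H,\epsilon)=\Theta_d\big((H/\epsilon)^{d/2}\big).$$

*For every $K$, the worst-case distortion of the best $K$-state stochastic controller is $\Theta_d(\min\{1,HK^{-2/d}\})$. As $\epsilon\to0$, uniformly in $d\ge1$ and $H\ge2$,*

$$\log K_{\rm sto}(d,H,\epsilon)=(1+o(1))\,\tfrac d2\log(H/\epsilon).$$

A descriptive memory would instead try to reproduce the posterior $b_t$. The same instances bound the cost of that task.

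**Corollary 2 (Cost of the description).** *For fixed $d$ and sufficiently small $\epsilon$, there are action-independent dynamics on $d+1$ states with the following property. Any $K$-state agent that outputs estimates $\hat b_t$ with $(1-\gamma)\sum_t\gamma^t\,\mathbb E|\hat b_t-b_t|^2\le\epsilon^2$ has $K=\Omega_d((H/\epsilon^2)^{d/2})$.*

Both corollaries are proved in Appendix B.4. Asking for decision loss $\epsilon$ in place of root-mean-square belief error $\epsilon$ thus saves a factor of order $\epsilon^{-d/2}$ or more in the worst case. Both tasks pay the factor $H^{d/2}$.

## 4 Deterministic Memory without a Clock

The framework of [1] requires deterministic rules, as do policy graphs, whereas Proposition 1 relies on random transitions. Fixing each random transition once does not preserve its guarantee, because a transition that is reused repeats the same error. Fixing transitions separately at each time requires a clock, which multiplies the number of states by about $H$.

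Our construction avoids the clock through one rule:

> *When the observations are unpredictable, use them as coins. When they are predictable, follow one plan for longer and choose it from a coarser cover.*

### 4.1 Plan fragments and extracted randomness

**Fragments.** The controller follows a plan for as long as the observations seen under it have probability above $1/2$ from some hidden state. At most $d+1$ words of each length have this property. Following a plan for $L$ steps therefore takes only $(d+1)L$ states.

**Levels.** After a predictable stretch of length $2^\ell$, the controller can afford a covering error of order $2^\ell\epsilon/H$. It then moves to a coarser cover. Long fragments are needed for only a few plans.

**Extraction.** Whenever a fragment ends in an unlikely word, the probability of the whole path is at least halved, whatever the hidden state. After polylogarithmically many such events, a small checksum of the path can replace a random transition.

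**Algorithm 1: one cycle of the deterministic controller**

1. Start at a root node, in stage $0$ and level $0$, with a cleared register.
2. **Act:** follow the current fragment and update the checksum in the register.
3. **Advance:** if the fragment's observations become unlikely from every hidden state, enter the next stage at level $0$.
4. **Coarsen:** if instead a level-$\ell$ fragment lasts $2^{\ell+1}$ steps, enter level $\ell+1$. The top level is a single absorbing state.
5. **Restart:** after the last stage, use the register to choose the next root.

Appendix C gives the full specification.

### 4.2 Size guarantees

**Theorem 2 (From covers to deterministic memory).** *Every POMDP with $d+1$ hidden states has a deterministic controller with distortion at most $\epsilon$ and at most*

$$C\,d^4\ln^3(H/\epsilon)\sum_{\ell\ge0:\ 2^\ell<H\ln(8/\epsilon)}2^\ell\,\mathcal N\!\left(\frac{2^\ell\epsilon}{4H}\right)$$

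*states, where $C$ is an absolute constant.*

With the bound of Proposition 1, the terms scale as $2^{\ell(1-d/2)}$. The finest scale dominates for $d\ge3$, all scales contribute equally for $d=2$, and the coarsest dominates for $d=1$. The larger cost at $d=1$ is unavoidable.

**Theorem 3 (Minimax deterministic memory).** *Fix $d\ge1$. There are $c_d,C_d>0$ such that for all $H\ge2$ and $\epsilon\le c_d$,*

$$c_d\,\epsilon^{-d/2}H^{\max\{d/2,\,1\}}\ \le\ K_{\rm det}(d,H,\epsilon)\ \le\ C_d\,\epsilon^{-d/2}H^{\max\{d/2,\,1\}}\ln^4(H/\epsilon).$$

Theorem 2 is proved in Appendices C.1–C.3, and Theorem 3 in Appendix C.4.

## 5 Conclusion

Decision covers still govern memory when the history cannot be reread, but in the worst case they must be taken at resolution $\epsilon/H$. For stochastic controllers at small loss, each doubling of the horizon or of $1/\epsilon$ costs half a bit per belief dimension. With at least three hidden states, controllers that have neither coins nor a clock attain the same rate up to logarithmic factors in the number of states. Appendix D lists what the results do not cover.

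## A Preliminaries

Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ on vectors is the Euclidean norm. Since $H\ge2$, we have $\gamma^H\ge1/4$ and $\lceil H\rceil\le3H/2$.

For a sequence $w$ of action–observation pairs, let $T_w$ be the ordered product of the matrices $T_{a,o}$ along $w$. Then $P_\theta(w):=(T_w\mathbf 1)(\theta)$ is the probability of those observations from state $\theta$ under those actions. The norm $\|T_w\|=\max_\theta P_\theta(w)$ is submultiplicative and at most $1$.

**Lemma 1 (Domination by mixtures).** *Let $P\subset\mathbb R^{d+1}$ be finite and let $\delta\ge0$. Suppose $\max_{v\in P}\langle b,v\rangle\ge V(b)-\delta$ for all $b$. Then for each $\alpha\in\Gamma$ there is a distribution $\lambda$ on at most $d+2$ elements of $P$ with $\sum_v\lambda(v)v\ge\alpha-\delta\mathbf 1$.*

*Proof.* The hypothesis gives $\min_b\max_\lambda\langle b,\sum_v\lambda(v)v-\alpha\rangle\ge-\delta$. Exchange the minimum and maximum by the minimax theorem. Carathéodory's theorem reduces the support to $d+2$ points without changing the mean. ∎

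## B Proofs for the Minimax Frontier

### B.1 Proof of Proposition 1

**Covering bound.** For each belief $b$, choose an optimal $\alpha^b\in\Gamma$. For $1\le i\le d$, put

$$g_i^b=\alpha_i^b-\alpha_0^b,\qquad z_i^b=d\,b_i+g_i^b+1 .$$

Then $z^b\ge0$ and $\sum_i z_i^b\le3d$. Group beliefs by the integer vector $\lfloor z^b/(2\sqrt\delta)\rfloor$. With $n=\lfloor3d/(2\sqrt\delta)\rfloor$, the number of groups is at most

$$\binom{n+d}{d}\le\Big(\frac{e(n+d)}{d}\Big)^d\le\Big(\frac{2.5e}{\sqrt\delta}\Big)^d\le(50/\delta)^{d/2}.$$

Let $b,b'$ be in the same group. Using optimality of $\alpha^{b'}$ at $b'$, and then $xy\le(dx+y)^2/(4d)$,

$$\langle b,\alpha^b-\alpha^{b'}\rangle\le\langle b-b',\alpha^b-\alpha^{b'}\rangle=\sum_{i=1}^d(b_i-b_i')(g_i^b-g_i^{b'})\le\sum_{i=1}^d\frac{(z_i^b-z_i^{b'})^2}{4d}\le\delta .$$

One vector from each group therefore forms a $\delta$-cover.

**The controller.** Let $\delta=\epsilon/H$, and use a smallest $\delta$-cover $P$ as the state set. Each $v\in P$ can be written as

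$$v=(1-\gamma)r_a+\gamma\sum_oT_{a,o}\alpha_o,\qquad\alpha_o\in\Gamma .$$

In state $v$, play $a$. After observing $o$, draw the next state from the distribution that Lemma 1 gives for $\alpha_o$.

Let $D$ be the least nonnegative number with $v-\hat\alpha_v\le D\mathbf 1$ for all $v\in P$. Subtracting the controller's value equation from the display gives $D\le\gamma(\delta+D)$. The distortion is at most $\delta+D\le\delta H=\epsilon$. ∎

### B.2 Tracking a random walk

**Lemma 2.** *Let $\zeta$ be uniform on $[0,1]^d$ and let $X_1,\dots,X_n$ be uniform on $\{\pm1\}^d$, all independent. For $\beta>0$, put $\eta=n\beta^2$ and $Z=\zeta+\beta\sum_tX_t$. Consider deterministic updates*

$$M_0=\psi_0(\zeta),\qquad M_t=\psi_t(M_{t-1},X_t),$$

*with $M_0,\dots,M_{n-1}\in[K]$ and output $Y=M_n\in\mathbb R^d$. Suppose $\mathbb E|Y-Z|^2\le\kappa d\eta$, where $0<\kappa\le1$.*

1. *If $\kappa\le1/(8d)$, then $K\ge\frac14(32d\beta)^{-d}$.*
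2. *In all cases, $K\ge\big(n^{1-\kappa}/(8\pi e^9\eta)\big)^{d/2}$.*

*Proof.* Let $\mathcal F_t=\sigma(\zeta,X_1,\dots,X_t)$ and $G_t=\mathbb E[Y\mid\mathcal F_t]$. Future inputs are independent of $\mathcal F_t$, so $G_t$ is a function of $M_t$. Put $\Delta_t=(G_t-G_{t-1})/\beta$. The terms of

$$Y-Z=(G_0-\zeta)+\beta\sum_t(\Delta_t-X_t)$$

are orthogonal, and $\mathbb E|Z-\zeta|^2=d\eta$. Hence

$$\sum_t\mathbb E|\Delta_t-X_t|^2\le\kappa dn,\qquad\mathbb E|Y-\zeta|^2\le4d\eta.\tag{1}$$

**Part 1.** Write $\mathbb E_{t,x}$ for expectation when the machine starts in state $x$ at time $t$ and receives fresh inputs. Define the matrix

$$B_t(x)=\beta^{-1}\,\mathbb E_{t-1,x}[YX_t^\top],$$

so that $B_t(M_{t-1})=\mathbb E[\Delta_tX_t^\top\mid\mathcal F_{t-1}]$. The coordinates of $X_t$ are orthonormal. Bessel's inequality and (1) therefore give

$$\sum_t\mathbb E\|B_t(M_{t-1})-I\|_F^2\le n/8 .$$

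Call $(t,x)$ *active* if $\|B_t(x)-I\|_F\le1/2$, and let $f_t(x)$ be the indicator of this property. Markov's inequality gives $\mathbb E\sum_tf_t(M_{t-1})\ge n/2$. Every active pair has $|\det B_t(x)|\ge2^{-d}$.

Set $\mu=1/(16d\beta^2)$. For $z\in[0,1]^d$, define

$$w_t(x,z)=\mathbb E_{t,x}\Big[\sum_{j>t}f_j(M_{j-1})-\mu|Y-z|^2\Big],\qquad\Phi_t(z)=\max_xw_t(x,z).$$

At $t=n$, the maximum is over the finitely many possible outputs, and $\Phi_n\le0$. At $t=0$, choosing $x=\psi_0(z)$ and using (1) gives

$$\int\Phi_0(z)\,dz\ \ge\ n/2-\mu\,\mathbb E|Y-\zeta|^2\ \ge\ n/4.\tag{2}$$

We now show that $\Phi_t$ can decrease only on a small set. Suppose $\Phi_{t-1}(z)>\Phi_t(z)$, and let $x$ attain $\Phi_{t-1}(z)$. Put $g=w_t(\psi_t(x,X_t),z)$. Then

$$g\le\Phi_t(z),\qquad\Phi_{t-1}(z)=f_t(x)+\mathbb Eg .$$

So $(t,x)$ is active, and the decrease is at most $1$. The random variable $\Phi_{t-1}(z)-g$ is nonnegative and has mean $1$. Since $X_t$ is a centered sign vector, it follows that

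$$\|\mathbb E[gX_t]\|_\infty\le1.\tag{3}$$

Expanding $|Y-z|^2$ shows that

$$\mathbb E[gX_t]=h_{t,x}+2\mu\beta\,B_t(x)^\top z,$$

where the vector $h_{t,x}$ does not depend on $z$. For a fixed active pair, (3) thus confines $z$ to a parallelepiped of volume at most $(2/(\mu\beta))^d=(32d\beta)^d$.

There are at most $K$ states at time $t-1$, so $\int(\Phi_{t-1}-\Phi_t)\le K(32d\beta)^d$. Summing over $t$ and comparing with (2) proves part 1.

**Part 2.** Information is measured in nats. For $0\le t<n$, the chain rule gives

$$\ln K\ge I(M_t;\zeta)+\sum_{j=1}^tI(M_t;X_j\mid\mathcal F_{j-1}).\tag{4}$$

By Jensen's inequality and (1), $\mathbb E|G_t-\zeta|^2\le4d\eta$. Since $\zeta$ has differential entropy zero, the Gaussian maximum-entropy bound gives

$$I(M_t;\zeta)\ge-\tfrac d2\ln(8\pi e\eta).$$

Put $a_j=\mathbb E\langle\Delta_j,X_j\rangle/d$ and $v_j=\mathbb E|\Delta_j|^2/d$. By (1) and Cauchy–Schwarz,

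$$\sum_j(2a_j-v_j)\ge(1-\kappa)n,\qquad\sum_jv_j\le4n,\qquad a_j\le\sqrt{v_j}.$$

Let $U$ be a vector determined by $M_t$ and $\mathcal F_{j-1}$. The variational formula for relative entropy, together with $\ln\cosh u\le u^2/2$, gives

$$I(M_t;X_j\mid\mathcal F_{j-1})\ge\mathbb E\langle U,X_j\rangle-\tfrac12\mathbb E|U|^2 .$$

Take $U=(G_t-G_{j-1})/(\beta l)$, where $l=t-j+1$. By the martingale property, the right side equals

$$d\Big(\frac{a_j}{l}-\frac1{2l^2}\sum_{i=j}^tv_i\Big).$$

Fix $l\in\{1,\dots,n\}$ and sum over $j=1,\dots,n-l$. Each $v_i$ occurs at most $l$ times, and $\sum_{j>n-l}a_j\le2\sqrt{ln}$. The sum is therefore at least

$$\frac{dn}{2l}\Big(1-\kappa-4\sqrt{l/n}\Big).$$

Summing over $l$ gives at least $\frac{dn}2((1-\kappa)\ln n-8)$. Averaging (4) over $t=0,\dots,n-1$ now yields

$$\ln K\ge\tfrac d2\big[(1-\kappa)\ln n-8-\ln(8\pi e\eta)\big].\qquad∎$$

### B.3 Proof of Theorem 1

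Fix $0<\kappa\le1$ and $\epsilon\le c\kappa^2$. Put

$$k=\lceil H\rceil,\qquad q=\lceil\epsilon^{-1/2}\rceil,\qquad\beta^2=\frac{C_0\epsilon}{\kappa k},$$

where the absolute constant $C_0$ is chosen below. Let $\mathcal G$ be the set of midpoints of the $q$ equal subintervals of $[0,1]$.

**The POMDP.** The initial belief $b^0$ gives mass $1/2$ to state $0$ and mass $1/(2d)$ to each other state. Whatever the action, each transition is one of two kinds.

- With probability $1/H$ there is a *reset*. The hidden state is redrawn from $b^0$, and the observation is a point $\zeta\in\mathcal G^d$. Its law is uniform if the new state is $0$, and proportional to $e^{\zeta_i}$ if the new state is $i\ge1$.
- Otherwise the hidden state stays the same, and the observation is $X\in\{\pm1\}^d$. Its law is uniform in state $0$, and proportional to $e^{\beta X_i}$ in state $i\ge1$.

The actions are the vectors $y\in\{0,1/q,2/q,\dots,8\}^d$. The rewards are

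$$r_y(0)=\frac{64-|y|^2/d}{80},\qquad r_y(i)=\frac{64+2y_i}{80}\quad(i\ge1).$$

Actions do not affect the dynamics. The loss is therefore the discounted average of nonnegative one-step regrets against the best action for the posterior.

**Isolating one run.** Consider an agent with loss at most $\epsilon$. Let $2k\le t<3k$ and $k\le n<2k$. The probability that $O_{t-n}$ is the last reset observation up to time $t$ is $\gamma^n/H$. The total discounted weight of these pairs $(t,n)$ is at least

$$k^2\gamma^{5k}/H^2\ge2^{-15}.$$

For some pair, the conditional regret at time $t$ is thus at most $2^{15}\epsilon$. Fix values of the seed and of $M_{t-n-1}$ for which this remains true, and call the resulting regret $R$.

The fixed variables are independent of the redrawn state and of the observations from the reset onward. The agent is now a deterministic machine that reads $\zeta,X_1,\dots,X_n$ and outputs an action $y$. Put $\eta=n\beta^2$. Then

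$$C_0\epsilon/\kappa\le\eta\le2C_0\epsilon/\kappa,$$

so $\eta\le1$ if $c$ is small enough.

**From regret to tracking.** Let $\mathbb E_0$ denote expectation when the hidden state is $0$. Under it, the inputs are independent and uniform. Put $W=\beta\sum_jX_j$ and $Z=\zeta+W$. The likelihood ratio of state $i$ to state $0$ is $L_i=\nu e^{Z_i}$, where

$$\nu^{-1}=\Big(\frac1q\sum_{u\in\mathcal G}e^u\Big)\cosh^n\beta\in[1,e^2].$$

Changing measure to state $0$, the expected reward is

$$\frac45+\frac1{160d}\,\mathbb E_0\big[2\langle L,y\rangle-|y|^2\big].$$

Consequently

$$R=\frac1{160d}\sum_{i=1}^d\mathbb E_0\Big[(y_i-L_i)^2-\min_{y'}(y'-L_i)^2\Big],$$

where $y'$ ranges over the one-dimensional action grid. Each bracket is nonnegative.

Let $Y_i$ be $\ln(y_i/\nu)$ clipped to $[-1,2]$, with $\ln0=-\infty$. There are two cases.

- If $Z_i\in[-1,2]$, then $|y_i-L_i|\ge e^{-3}|Y_i-Z_i|$. Also $L_i<8$, so the minimum is at most $q^{-2}$.
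- Otherwise $|W_i|>1$, and $(Y_i-Z_i)^2\le(2+|W_i|)^2\le9W_i^4$.

Since $\mathbb E_0W_i^4\le3\eta^2$, we obtain

$$\tfrac1d\,\mathbb E_0|Y-Z|^2\le e^6(160R+q^{-2})+27\eta^2 .$$

Realize $\zeta$ as the cell midpoint of a uniform point $\tilde\zeta\in[0,1]^d$, and put $\tilde Z=\tilde\zeta+W$. This moves each coordinate by at most $1/(2q)$. Hence, for an absolute constant $C_1$ that does not depend on $C_0$,

$$\tfrac1d\,\mathbb E_0|Y-\tilde Z|^2\le C_1(\epsilon+\eta^2).$$

Choose $C_0=2C_1$, so that $C_1\epsilon\le\kappa\eta/2$. For small enough $c$, the condition $\epsilon\le c\kappa^2$ gives $C_1\eta^2\le\kappa\eta/2$. Lemma 2 therefore applies.

Part 2 of the lemma, with $n\ge H$ and $\eta\le2C_0\epsilon/\kappa$, gives part 2 of the theorem. For part 1, take $\kappa=1/(8d)$. Then $\beta^2\le8C_0d\epsilon/H$, and part 1 of the lemma gives the claim. In both cases we decrease $c$ as needed. ∎

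### B.4 Proofs of the corollaries

*Proof of Corollary 1.* Proposition 1 gives $K_{\rm sto}\le(50H/\epsilon)^{d/2}$, and Theorem 1(1) matches this for fixed $d$.

For a given $K$, the upper bound yields distortion at most $\min\{1,50HK^{-2/d}\}$. Theorem 1(1), applied with $\epsilon=\frac{c}{2d^3}\min\{1,HK^{-2/d}\}$, shows that $K$ states cannot always reach distortion $\epsilon$.

For the last claim, apply Theorem 1(2) with $\kappa=1/\ln(1/\epsilon)$. ∎

*Proof of Corollary 2.* Use the dynamics of Appendix B.3 with $q=\lceil1/\epsilon\rceil$ and $\beta^2=C'\epsilon^2/k$, where $C'$ depends only on $d$. State $0$ has probability $1/2$. The same averaging therefore gives a run with $\mathbb E_0|\hat b-b(Z)|^2\le2^{16}\epsilon^2$, where

$$b(Z)\propto(d,\nu e^{Z_1},\dots,\nu e^{Z_d})$$

is the posterior. This map is bi-Lipschitz on $[-1,2]^d$, with constants depending only on $d$.

Let $Y$ minimize $|b(Y)-\hat b|$ over that cube. If $Z$ lies in the cube, then $|Y-Z|=O_d(|\hat b-b(Z)|)$. Otherwise $|W|>1$ and $|Y-Z|^2\le9d|W|^4$. Thus $\mathbb E_0|Y-\tilde Z|^2=O_d(\epsilon^2+\eta^2)$. This is at most $\eta/8$ if $C'$ is large and then $\epsilon$ is small. Lemma 2(1) completes the proof. ∎

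## C Deterministic Memory: Construction and Analysis

Set

$$\delta=\frac{\epsilon}{4H},\qquad s=d+2,\qquad J=\Big\lceil\log_2\frac4\delta\Big\rceil,\qquad m=\Big\lceil\log_2\frac{16Js^2\mathcal N(\delta)}{\delta^2}\Big\rceil .$$

Let $\ell^*$ be the least integer with $2^{\ell^*}\ge H\ln(8/\epsilon)$. For $0\le\ell<\ell^*$, put $c_\ell=2^\ell\delta$. These numbers are below $(\epsilon/4)\ln(8/\epsilon)<1$. Put $c_{\ell^*}=1$.

We first build an acyclic graph without reference to any checksum. We then connect its exits back to its entries.

### C.1 The acyclic graph

The graph has three kinds of nodes. Each node $x$ carries a vector $v_x$, called its *promise*.

- The *terminals* form a set $P_{Jm,0}$. Their promises are the elements of a smallest $\delta$-cover.
- The *sink* has promise $0$.
- An *ordinary* node has an action $a(x)$ and one outgoing edge $(x,o)$ for each observation, leading to a node $x\cdot o$. Its promise is

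$$v_x=(1-\gamma)r_{a(x)}+\delta\mathbf 1+\gamma\sum_oT_{a(x),o}\,v_{x\cdot o}.\tag{5}$$

A promise thus includes a fictitious bonus of $\delta$ per step. By induction, its coordinates lie in $[0,1+\delta H]\subset[0,2]$.

**Fragments.** Fix a plan. Call an observation word $w$ *heavy* if $\|T_w\|>1/2$ under the plan's actions, and *light* otherwise. Prefixes of heavy words are heavy. Each hidden state gives probability above $1/2$ to at most one word of a given length, so there are at most $d+1$ heavy words of each length.

The plan's *level-$\ell$ fragment* is the tree whose internal nodes are the heavy words of length less than $2^{\ell+1}$, labelled by the plan's actions. Its leaves are the one-letter extensions of internal nodes that are not themselves internal. It has at most $(d+1)2^{\ell+1}$ internal nodes. Each leaf is either light, or heavy and of length exactly $2^{\ell+1}$.

**Layers.** For each stage $0\le i<Jm$, let $P_{i,\ell^*}$ consist of the sink alone. For $\ell<\ell^*$, a *candidate* for the layer $P_{i,\ell}$ is a level-$\ell$ fragment in which

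- each light leaf is identified with a node of $P_{i+1,0}$, and
- each heavy leaf is identified with a node of $P_{i,\ell+1}$.

We retain some of the candidates, using disjoint copies of their internal nodes as ordinary nodes. Their top nodes form $P_{i,\ell}$.

**Lemma 3.** *The layers can be chosen so that $|P_{i,\ell}|\le s\,\mathcal N(c_\ell)$ and*

$$\max_{x\in P_{i,\ell}}\langle b,v_x\rangle\ge V(b)-c_\ell\qquad\text{for all }b.\tag{6}$$

*Proof.* The terminals and the sink satisfy (6). Proceed by decreasing $i$, and within each stage by decreasing $\ell$.

Given $b$, take the level-$\ell$ fragment of a plan that is optimal at $b$. For each leaf $w$ of positive probability, let $b_w$ be the posterior at that leaf. Identify $w$ with a node of its target layer that maximizes $\langle b_w,v_x\rangle$. Connect the other leaves arbitrarily within their target layers.

Let $v$ be the promise of this candidate. Run the fragment from $b$ until it reaches a leaf, at time $\tau\ge1$. Let $c'$ be the tolerance of that leaf's target layer. The optimal plan's continuation at a leaf $w$ is worth at most $V(b_w)$. The induction hypothesis therefore gives

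$$\langle b,v\rangle-V(b)\ge\mathbb E\Big[\delta\sum_{t<\tau}\gamma^t-\gamma^\tau c'\Big].$$

The bracket is nonnegative at every leaf:

- At a light leaf, $c'=\delta$.
- At a heavy leaf with $\ell+1<\ell^*$, we have $c'=2^{\ell+1}\delta=\tau\delta$.
- At a heavy leaf leading to the sink, $c'=1$ and $\tau=2^{\ell^*}$. Then $\gamma^\tau\le\epsilon/8\le(\epsilon/4)(1-\gamma^\tau)=\delta\sum_{t<\tau}\gamma^t$.

There are finitely many candidates, and we have shown that the upper envelope of their promises is at least $V$. By Lemma 1 with zero tolerance, each vector in a smallest $c_\ell$-cover is dominated by a mixture of at most $s$ candidate promises. Retain those candidates. ∎

Call the nodes of $P_{0,0}$ *roots*. A walk from a root reaches a terminal or the sink in bounded time. Call a path from a root to a terminal *complete*.

Divide the stages into $J$ consecutive blocks of $m$ stages, and assign each edge to the block of the node it leaves. A complete path $w$ splits into nonempty pieces $w_1,\dots,w_J$. Each stage ends with a light word, so submultiplicativity gives

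$$\|T_{w_g}\|\le2^{-m}\qquad(1\le g\le J).\tag{7}$$

### C.2 Closing the loop

**The checksum.** Give each edge an independent uniform label in $\mathbb Z_{2s}$. We will later fix one choice of these labels. For a complete path $w$, let $\sigma_g(w)\in\{0,\dots,2s-1\}$ be the sum of the labels on $w_g$, modulo $2s$.

Define $U(w)=(g,\sigma_g(w))$ for the first $g$ with $\sigma_g(w)<s$. If there is no such $g$, put $U(w)=\bot$. For a fixed $w$, the block sums are independent and uniform. Hence

$$\Pr\big(U(w)=(g,j)\big)=2^{-g}/s\quad(0\le j<s),\qquad\Pr\big(U(w)=\bot\big)=2^{-J}.$$

Suppose two complete paths $w,w'$ differ in every block. Then in each block, one of them uses an edge that the other does not. Conditioning on all other labels shows that their two sums in that block are independent. Different blocks use disjoint sets of edges, so $U(w)$ and $U(w')$ are independent.

A register with $(J+2)s$ values computes $U(w)$ along the path. Until a block succeeds, it holds the partial sum of the current block. Afterwards it holds the pair $(g,j)$. The current node determines the stage, so no further counter is needed.

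**Sampling a root.** Let $u$ be a terminal. Since $v_u\in\Gamma$, Lemma 1 and (6) give a distribution $\lambda_u$ on at most $s$ roots with

$$\sum_x\lambda_u(x)v_x\ge v_u-\delta\mathbf 1 .$$

We define a map $f_u$ from values of $U$ to roots in rounds $g=1,\dots,J$. In these rounds, no root $x$ is assigned more than mass $\lambda_u(x)$.

Before round $g$, the unfilled mass is $2^{-(g-1)}$. This is $2s$ units of size $2^{-g}/s$. It is spread over at most $s$ roots, so at least $s$ whole units fit. Assign the $s$ values $(g,j)$ to such units. After round $J$, assign $\bot$ arbitrarily.

The law of $f_u(U)$ is within total variation distance $2^{-J}\le\delta/4$ of $\lambda_u$. Promises have coordinates in $[0,2]$, so

$$\bar v_u:=\mathbb E\,v_{f_u(U)}\ \ge\ v_u-\tfrac32\delta\mathbf 1.\tag{8}$$

**Fixing the labels.** For a complete path $w$, let $u(w)$ be its terminal, let $|w|$ be its length, and put $\mathrm{next}(w)=f_{u(w)}(U(w))$. For each root $x$, define

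$$\Xi_x=\sum_w\gamma^{|w|}\,T_w\big(v_{\mathrm{next}(w)}-\bar v_{u(w)}\big),$$

where the sum is over complete paths from $x$.

Fix a coordinate $\theta$. Over the random labels, the term of $w$ has mean zero and absolute value at most $2P_\theta(w)$. Two terms are independent unless their paths coincide in some block.

A walk visits the first node of a given piece $w_g$ at most once. By (7), it then traverses that piece with probability at most $2^{-m}$, whatever the hidden state. Therefore

$$\mathbb E\,\Xi_x(\theta)^2\le4\sum_wP_\theta(w)\sum_{g=1}^J\ \sum_{w':\,w'_g=w_g}P_\theta(w')\le4J2^{-m}.$$

There are at most $s^2\mathcal N(\delta)$ pairs $(x,\theta)$. By the choice of $m$, the sum of their second moments is at most $\delta^2/4$. We can thus fix labels for which

$$\|\Xi_x\|_\infty\le\delta/2\qquad\text{for every root }x.\tag{9}$$

**The controller.** Its states are the pairs consisting of an ordinary node and a register value, together with the sink. The sink is absorbing and plays an arbitrary action. A transition that would complete a path $w$ goes instead to the root $\mathrm{next}(w)$, with the register cleared. This controller is deterministic and has no clock.

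### C.3 Proof of Theorem 2

**Distortion.** For a root $x$, let $R_x$ be the vector of expected normalized discounted rewards, including the bonus, collected before reaching a terminal or the sink. Unrolling (5) gives

$$v_x=R_x+\sum_w\gamma^{|w|}T_wv_{u(w)} .$$

Using (8), (9) and $\sum_wT_w\mathbf 1\le\mathbf 1$, we obtain

$$v_x\le R_x+\sum_w\gamma^{|w|}T_wv_{\mathrm{next}(w)}+2\delta\mathbf 1 .$$

Let $\hat\alpha_x$ be the controller's true value vector from root $x$ with a cleared register. Its value with the bonus is $\hat v_x=\hat\alpha_x+\delta H\mathbf 1$. Rewards at the sink are nonnegative, so

$$\hat v_x\ge R_x+\sum_w\gamma^{|w|}T_w\hat v_{\mathrm{next}(w)} .$$

Let $D$ be the least nonnegative number with $v_x-\hat v_x\le D\mathbf 1$ for all roots. Every complete path has length at least one. Subtracting the last two displays gives $D\le2\delta+\gamma D$, so $D\le2\delta H$. By (6), for every belief $b$,

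$$\max_x\langle b,\hat\alpha_x\rangle\ge V(b)-\delta-2\delta H-\delta H\ge V(b)-\epsilon .$$

**Size.** The number of states is at most

$$1+(J+2)s\cdot Jm\sum_{\ell<\ell^*}s\,\mathcal N(2^\ell\delta)\,(d+1)\,2^{\ell+1}.$$

Here $J=O(\ln(H/\epsilon))$, and Proposition 1 gives $m=O(d\ln(H/\epsilon))$. This is the stated bound. ∎

### C.4 Proof of Theorem 3

**Upper bound.** By Proposition 1, the sum in Theorem 2 is at most

$$(200H/\epsilon)^{d/2}\sum_{\ell<\ell^*}2^{\ell(1-d/2)}.$$

For $d\ge2$, the last sum is at most $\ell^*=O(\ln(H/\epsilon))$. For $d=1$, it is $O(\sqrt{H\ln(8/\epsilon)})$.

**Lower bound.** For $d\ge2$, apply Theorem 1(1). It remains to treat two hidden states.

Let $k=\lceil H\rceil$, let $q\ge1$ be an integer, and put $\phi(u)=2^{-u/q}$. Whatever the action, the dynamics are as follows.

- With probability $1/H$ there is a reset. A uniform $j\in\{0,\dots,q-1\}$ is observed, and the new state is $0$ with probability $\phi(j)$.
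- Otherwise a blank is observed. State $1$ persists. State $0$ persists with probability $2^{-1/(4kq)}$ and otherwise becomes $1$.

After a reset showing $j$, followed by $n$ blanks, the posterior probability of state $0$ is $\phi(j+n/(4k))$.

The actions are $a\in\{0,\dots,q\}$, with reward $1-(\phi(a)-\mathbf 1\{\theta=0\})^2$. On $[0,q]$, the absolute slope of $\phi$ lies between $\sigma/2$ and $\sigma$, where $\sigma=(\ln2)/q$. So when the posterior is $\phi(u)$ and $|u-a|\le1/4$, every action other than $a$ has regret at least

$$(3\sigma/8)^2-(\sigma/4)^2\ge\frac1{32q^2}.$$

Call it an *error* to play an action other than $j$ at an age $0\le n<k$, or other than $j+1$ at an age $3k\le n<4k$.

*Claim.* If fewer than $k/4$ states of a deterministic controller have label $j$, then it makes at least $k/4$ errors along the blanks, from any starting state.

To prove this, suppose it makes fewer than $k/4$ errors in the first window. Then it plays $j$ more than $3k/4$ times there, so some state repeats within the window. The trajectory has therefore entered a cycle, of some period $p<k$. States before the cycle are visited only once, so more than $k/2$ of these plays occur on the cycle.

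If each period contains $h$ plays of $j$, then $h\lceil k/p\rceil>k/2$. The second window contains at least

$$h\lfloor k/p\rfloor\ge\tfrac12h\lceil k/p\rceil>k/4$$

plays of $j$. Each is an error, which proves the claim.

Now suppose $K<qk/8$. The claim then applies to more than half of the values of $j$. A reset at time $t_0$ followed by $n$ blanks has probability $\gamma^n/H$, and the regret at that point has weight $\gamma^{t_0+n}/H$. Summing over $1\le t_0\le k$ and $0\le n<4k$, the loss from any initial belief is at least

$$k\cdot\frac12\cdot\frac k4\cdot\frac{\gamma^{9k}}{H^2}\cdot\frac1{32q^2}\ \ge\ \frac{c'}{q^2},$$

for an absolute constant $c'>0$. For $\epsilon<c'$, take the largest integer $q$ with $c'/q^2>\epsilon$. Distortion at most $\epsilon$ then requires $K\ge qk/8=\Omega(H/\sqrt\epsilon)$. ∎

## D Scope and Limitations

**What is counted.** The bounds count runtime states for a known model. They do not count the transition table or the work needed to construct it, and they do not address learning.

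**What is guaranteed.** The upper bounds control expected return from every initial belief. They do not promise near-optimal behavior conditional on every later history. The lower bounds are worst-case statements, and their action and observation sets grow with $d$ and $1/\epsilon$.

**Remaining gaps.** We do not know whether the logarithmic factors in Theorem 3 are necessary. Inside the exponent $d/2$, the bases in Proposition 1 and Theorem 1(1) differ by a factor $O(d^3)$. Theorem 1(2) shows that this gap does not affect the leading term in bits as $\epsilon\to0$.
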